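# Heterogeneity, Scale Invariance and Divergent Time Averages in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a heterogeneous population plays a two-strategy linear congestion game by Multiplicative Weights, the time average of the total flow converges to equilibrium even under chaos. Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras, who proved this, suggested that the time averages of individual types also converge, for almost every starting point and almost every common multiplier of the learning rates. We show that this is false in their general model. Take any distribution of learning rates on $[1,\infty)$ whose tail is eventually at least $\exp(-\exp(x^\kappa))$ for some $\kappa<1$; a Gaussian tail is enough. For suitable initial beliefs, the time averages of almost every type, and of the social cost, diverge from almost every starting point, for *every* multiplier in an interval whose endpoints have any prescribed ratio. With symmetric costs, a single population gives divergence on a set of starting points of positive measure for *all* large multipliers. The examples work by freezing the bifurcation diagram, and we show that the restriction $\kappa<1$ is sharp for this mechanism.

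## 1. Introduction

Learning in congestion games can be chaotic from day to day and still be predictable on average. For the Multiplicative Weights Update (MWU), chaos at large learning rates was established in [15, 5]. In the two-strategy model with linear costs, the time-average flow nevertheless converges to equilibrium [5]. Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [2] extended both facts to populations whose members differ in their learning rates and initial beliefs.

Their convergence theorem averages over the population as well as over time, and they ask whether the first average is needed [2, after Corollary 3.10]. They multiply all learning rates by a parameter $A$ and reason by analogy with the quadratic family. For almost every $A$ there should be a globally attracting cycle or an absolutely continuous invariant measure, so the averages of individual types should converge from almost every starting point. Such a dichotomy holds for quadratic maps [14] and for nontrivial analytic families of unimodal maps [1]. It also guides the recent study of social cost and regret in homogeneous populations through natural invariant measures [3].

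In this work we construct populations for which the dichotomy and the expected convergence both fail on a whole interval of values of $A$. With symmetric costs, convergence fails on a half-line. The distribution of learning rates can be prescribed, provided it is bounded away from zero and has an unbounded tail that is not extremely thin. Only the initial beliefs are designed. The failure is also visible at the level of the whole population, because the social cost has no time average either.

Divergent time averages are known in other settings. They occur near heteroclinic cycles of the replicator equation [8]. The closest result to ours is due to Hofbauer and Keller [11, 12], who found quadratic maps for which averages diverge almost everywhere; see also [19]. We adapt their idea to select one map, but their parameters form a null set [14] and so do not contradict an almost-every statement. Coates and Luzzatto [6] obtained persistent divergence for discontinuous maps with two neutral fixed points, whereas our maps are smooth and have one fixed point. Van Strien [18] showed that a smooth unimodal family can be robustly chaotic only if its members are all conjugate.

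The difficulty is therefore to make learning faster without causing a bifurcation. We do this by making the aggregate response of the population an exact power law on suitable intervals. The main tool is a theorem that realizes prescribed responses exactly, with a prescribed distribution of learning rates.

## 2. Model

We use the model of [2]. A continuum of agents with total demand $N$ chooses between two strategies. If a fraction $x$ uses the first, the costs are
$$C(1)=(1-b)Nx,\qquad C(2)=bN(1-x),$$
where $b\in(0,1)$ is the equilibrium flow. The *social cost* per agent is
$$xC(1)+(1-x)C(2)=N\big(b(1-b)+(x-b)^2\big).\tag{1}$$

A *population* consists of a probability space of types $(\Omega,\mu)$, measurable learning rates $a\colon\Omega\to(0,\infty)$, and measurable initial beliefs $\xi\colon\Omega\to(0,1)$. A state $\zeta\colon\Omega\to(0,1)$ gives the probability with which each type uses the first strategy. With learning rates $Aa$, one round of MWU sends $\zeta$ to
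$$F(\zeta)=\frac{\zeta}{\zeta+(1-\zeta)\exp\left(Aa\left(\int\zeta\,d\mu-b\right)\right)}.$$
Put $\xi_s=\xi/(\xi+(1-\xi)e^{Aas})$. Substitution gives $F(\xi_s)=\xi_{G_{Aa}(s)}$, where
$$G_{Aa}(s)=s+\int\xi_s\,d\mu-b$$
(see [2, Lemma 3.1]). The maps $G_{Aa}$, $A>0$, form the *$A$-family* of the population. A *starting point* is a number $s\in\mathbb R$. For starting points, "almost every" refers to Lebesgue measure.

**Definition 1.** *A starting point $s$ is* non-statistical *for $G_{Aa}$ if both of the following hold.*

1. *For $\mu$-almost every type $\omega$, the averages $\frac1n\sum_{i<n}F^i(\xi_s)(\omega)$ have no limit.*
2. *The time averages of the social cost along this trajectory have no limit.*

We consider probability distributions $\mathcal P$ of learning rates on $[1,\infty)$ such that, for some $\kappa\in(0,1)$,
$$\mathcal P\big((x,\infty)\big)\ge\exp\big(-\exp(x^\kappa)\big)\quad\text{for all large }x.\tag{T}$$

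**Example 1.** *Condition (T) holds for exponential and Poisson distributions shifted by $1$, and for a Gaussian conditioned to exceed $1$. It still holds if only an arbitrarily small positive fraction of the agents has such rates and all the others have rate $1$.*

## 3. Analysis

The longer proofs are given in the Supporting Information (SI).

**Aggregate response.** Let $\sigma(x)=1/(1+e^{-x})$, and define the *threshold* $\theta$ of a type by $\xi=\sigma(a\theta)$. With $t=As$ we have $\xi_s=\sigma(a(\theta-t))$. Hence $G_{Aa}$ is linearly conjugate to
$$T_A(t)=t-Ah(t),\qquad h(t)=b-\int\sigma\big(a(\theta-t)\big)\,d\mu.\tag{2}$$
We call $h$ the *response* of the population. It increases from $b-1$ to $b$ and does not depend on $A$. A population is *diffuse* if the conditional distributions of $\theta$ given $a$ have densities.

Our examples depend on exact identities, so it is not enough to approximate a desired response. Given (T), fix $1<\beta<1/\kappa$ and put
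$$M_n=\big(n\log^\beta(n+2)\big)^n,\qquad w(t)=\frac1{1+t^2}.$$

**Theorem 3.1.** *Let $\mathcal P$ satisfy (T). Let $h_0\colon\mathbb R\to(b-1,b)$ be a smooth bijection such that, for some $c,B>0$,*
$$h_0'\ge cw,\qquad |h_0^{(n)}|\le B^nM_nw\quad(n\ge3).\tag{3}$$
*For every sufficiently large $R$ there is a diffuse population with distribution of rates $\mathcal P$ and response $h(t)=h_0(t/R)$.*

After rescaling $t$ and $A$ by $R$, the $A$-family of this population is $t\mapsto t-Ah_0(t)$.

**Dependence on learning rate.** For $p\in(0,1)$ and $\varepsilon\in[1/30,1/2]$, put $\gamma=1-p(1-\varepsilon)$ and
$$H(x)=\begin{cases}-(|x|/p)^p,&x\le0,\\ \gamma x^p,&x\ge0,\end{cases}\qquad T(x)=x-H(x).$$
Where the response has this shape, changing $A$ only changes the unit of length.

**Lemma 3.2.** *Suppose that $h(t)=\eta H((t-\tau)/r)$ on a set $I$, with $\eta,r>0$. Put $\Lambda=r(A\eta/r)^{1/(1-p)}$. Whenever $\tau+\Lambda x\in I$,*
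$$h(\tau+\Lambda x)=\frac\Lambda AH(x),\qquad T_A(\tau+\Lambda x)=\tau+\Lambda T(x).$$

This holds because $H$ is positively homogeneous of degree $p$ and $\eta(\Lambda/r)^p=\Lambda/A$.

It remains to find one suitable map $T$. The *empirical measures* of a point $x$ are $\frac1n\sum_{i<n}\delta_{T^i(x)}$.

**Proposition 3.3.** *For every sufficiently small $p$ there are $\varepsilon\in[1/30,1/2]$ and a nondegenerate interval $J\subset-p[1/40,5/2]$ with $T^2(J)\subset J$ for which the following holds. The set $J\cup T(J)$ contains cycles of periods $2$ and $4$, with uniform measures $\nu_2$ and $\nu_4$, such that*

*(i) for almost every $x\in J$, both $\nu_2$ and $\nu_4$ are limit points of the empirical measures of $x$;*

*(ii) $\int H^2\,d\nu_2<\int H^2\,d\nu_4$.*

**Time-average behavior.** Together, these statements spread the behavior of one exceptional map over an interval of learning rates.

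**Theorem 3.4.** *Let $\mathcal P$ satisfy (T), and let $b\in(0,1)$ and $M>1$. There are a population with distribution of rates $\mathcal P$ and a number $A_0>0$ such that, for every $A\in[A_0,MA_0]$, almost every starting point is non-statistical for $G_{Aa}$.*

**Corollary 3.5.** *For this population and every $A\in[A_0,MA_0]$, the map $G_{Aa}$ has no attracting periodic orbit and no absolutely continuous invariant probability measure.*

Indeed, either would make the averages of the social cost converge on a set of positive measure, in the second case by the Birkhoff Ergodic Theorem. The average total flow in these examples still converges to $b$ at rate $O(1/n)$ [2, Theorem 3.9]. The oscillations of the individual averages therefore cancel across the population.

A response is bounded, so it cannot follow one power law forever. With symmetric costs we can instead use infinitely many power laws, with exponents tending to zero.

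**Theorem 3.6.** *Let $\mathcal P$ satisfy (T), and let $b=1/2$. There are a population with distribution of rates $\mathcal P$ and a number $A_0>0$ with the following property. For every $A\ge A_0$ there is a nonempty open interval in which almost every starting point is non-statistical for $G_{Aa}$.*

Homogeneous populations behave quite differently in the same game: at every large learning rate, one cycle attracts almost all starting points ([4]; see [3, Lemma 5.1]).

**How thin can the tail be?** The same construction freezes periodic behavior too, and for this we can identify the critical tail exponent.

**Theorem 3.7.** *(a) If $\mathcal P$ satisfies (T) and $b=1/2$, there is a population with distribution of rates $\mathcal P$ for which $G_{Aa}$ has a critical point of period $4$ for every sufficiently large $A$.*

*(b) Suppose that $\int\exp(e^{ca})\,d\mu<\infty$ for some $c>0$. Then, for any $b$ and any initial beliefs, there are at most countably many $A$ for which $G_{Aa}$ has a critical point with finite orbit. Moreover, the hypothesis of Lemma 3.2 holds on no nondegenerate interval.*

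A distribution with tail $\exp(-e^x)$ falls under (b). Thus $\kappa=1$ cannot be allowed in (a).

## 4. Discussion

In the general model of [2], the average over the population cannot be removed from the time-average theorem, even after discarding null sets of multipliers, starting points and types (Theorems 3.4 and 3.6). Nor does convergence extend from the cost of each strategy to the social cost. Assuming that the learning rates have all moments, or a Gaussian tail, does not help.

Our examples use a continuum of types, unbounded learning rates and specially chosen beliefs. We do not claim that they are generic. Theorem 3.7(b) rules out our mechanism for bounded learning rates, but it does not prove that averages converge in that case. For bounded rates, and in particular for the two-type example plotted in [2], the almost-every statement remains open.

## References

[1] A. Avila, M. Lyubich, and W. de Melo. Regular or stochastic dynamics in real analytic families of unimodal maps. *Invent. Math.*, 154:451–550, 2003.

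[2] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. Heterogeneity, reinforcement learning and chaos in population games. *Proc. Natl. Acad. Sci. USA*, 122, 2025. Statement numbers refer to the preprint.

[3] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. Natural invariant measures for chaotic game dynamics: finding order in chaos. arXiv:2607.21805, 2026.

[4] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. Interval maps mimicking circle rotations. Preprint.

[5] T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. The route to chaos in routing games: When is price of anarchy too optimistic? *NeurIPS*, 33:766–777, 2020.

[6] D. Coates and S. Luzzatto. Persistent non-statistical dynamics in one-dimensional maps. arXiv:2302.11411, 2023.

[7] P. Collet and J.-P. Eckmann. *Iterated Maps on the Interval as Dynamical Systems*. Birkhäuser, 1980.

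[8] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.*, 52:1476–1489, 1992.

[9] J. Guckenheimer. Sensitive dependence to initial conditions for one dimensional maps. *Comm. Math. Phys.*, 70:133–160, 1979.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] F. Hofbauer and G. Keller. Quadratic maps without asymptotic measure. *Comm. Math. Phys.*, 127:319–337, 1990.

[12] F. Hofbauer and G. Keller. Quadratic maps with maximal oscillation. In *Algorithms, Fractals, and Dynamics*. Plenum, 1995.

[13] M. Misiurewicz. Absolutely continuous measures for certain maps of an interval. *Publ. Math. IHÉS*, 53:17–51, 1981.

[14] M. Lyubich. Almost every real quadratic map is either regular or stochastic. *Ann. of Math.*, 156:1–78, 2002.

[15] G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. *NeurIPS*, 2017.

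[16] A. Rainer. Ultradifferentiable extension theorems: a survey. arXiv:2107.01061, 2021.

[17] F. W. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker, 2004.

[18] S. van Strien. One-parameter families of smooth interval maps: density of hyperbolicity and robust chaos. arXiv:0912.0656, 2009.

[19] A. Talebi. Non-statistical rational maps. *Math. Z.*, 302, 2022.

## Supporting Information

The letters $c$ and $D$ denote positive constants that may change from line to line.

### S1. Proof of Theorem 3.1

Put $\rho=h_0'$ and $\ell_a(x)=a\sigma'(ax)$. We must write the probability density $\rho$ as a mixture of translates of the logistic densities $\ell_a$. We split $\rho$ into frequency bands, as in classical approximation theory, and assign higher frequencies to faster learners. Constants in this section do not depend on $j$ or $R$.

**Preliminaries.** Write
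$$\|\varphi\|=\sup\frac{|\varphi|}{w},\qquad [Q]=2\int(1+x^2)|Q(x)|\,dx.$$
Since $w(t-x)\le2(1+x^2)w(t)$, we have $\|Q*\varphi\|\le[Q]\,\|\varphi\|$.

The Fourier transform of $\ell_a$ is $1/S(y/a)$, where
$$S(z)=\frac{\sinh\pi z}{\pi z}=\prod_{k\ge1}\Big(1+\frac{z^2}{k^2}\Big).$$
For $a\le a'$ there is a symmetric probability measure $Z_{a,a'}$ with
$$\ell_a=\ell_{a'}*Z_{a,a'}.\tag{4}$$
This is the known self-decomposability of the logistic law [17]. Indeed, with $q=(a/a')^2$, the quotient $S(y/a')/S(y/a)$ is the product of the characteristic functions $q+(1-q)/(1+y^2/(ak)^2)$.

The variance of $Z_{a,a'}$ is at most that of $\ell_a$, which is $\pi^2/(3a^2)$. For $a\ge2$, Jensen's inequality therefore gives
$$Z_{a,a'}*w\ \ge\ w\int\frac{dZ_{a,a'}(x)}{2(1+x^2)}\ \ge\ \frac w4.\tag{5}$$

**Frequency bands.** Fix an even real Schwartz function $Q$ whose transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $Q_\lambda(x)=\lambda Q(\lambda x)$ and $E_\lambda\varphi=\varphi-Q_\lambda*\varphi$.

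Then $E_\lambda\varphi=k(\lambda\,\cdot)*\varphi'$, where $k(x)=\mathbf 1_{x>0}-\int_{-\infty}^xQ$ decreases rapidly. For $\lambda\ge1$ we have $[k(\lambda\,\cdot)]\le D/\lambda$. Iterating,
$$\|E_\lambda^n\rho\|\le(D/\lambda)^n\|\rho^{(n)}\|\qquad(n\ge2).$$
For $j\ge1$ set
$$a_j=Rj^\beta,\qquad\lambda_j=2^ja_j,\qquad\rho_j=\rho-E_{\lambda_j}^{2^j}\rho,$$
and put $\rho_0=0$. For $n=2^j$, condition (3) gives $\|\rho^{(n)}\|\le(Dnj^\beta)^n$. Hence
$$\|\rho-\rho_j\|\le(D/R)^{2^j}\qquad(j\ge1).\tag{6}$$
The transform of $\rho_j$ vanishes outside $[-2\lambda_j,2\lambda_j]$.

**A signed mixture.** Define $\Gamma_j$ and $m_j$ by
$$\widehat\Gamma_j(y)=\widehat Q\big(y/(2\lambda_j)\big)S(y/a_j),\qquad m_j=\Gamma_j*(\rho_j-\rho_{j-1}).$$
Then $\ell_{a_j}*m_j=\rho_j-\rho_{j-1}$. By (6), $\rho=\sum_j\ell_{a_j}*m_j$ for large $R$.

The function $z\mapsto\widehat\Gamma_j(\lambda_jz)=\widehat Q(z/2)S(2^jz)$ is supported in $[-4,4]$, and its derivatives of order at most four are bounded by $D^{2^j}$. As $\lambda_j\ge1$, it follows that $[\Gamma_j]\le D^{2^j}$. With (6) this gives
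$$\|m_j\|\le\delta_j:=(D/R)^{2^{j-1}}\qquad(j\ge2).$$
For $j=1$ we have $m_1=\widetilde Q_R*\rho$, where $\widetilde Q$ has transform $S(y)\big(1-(1-\widehat Q(y/2))^2\big)$. This is a fixed even Schwartz function with integral $1$. Taylor's formula gives $\|m_1-\rho\|\le DR^{-2}\|\rho''\|$.

**A positive mixture.** Put
$$\widetilde m_1=m_1-5w\sum_{j\ge2}\delta_j,\qquad\widetilde m_j=m_j+5\delta_jZ_{a_1,a_j}*w\quad(j\ge2).$$
For large $R$, the first function is positive because $\rho\ge cw$. The others are positive by (5). By (4) the added terms cancel in the mixture, so
$$\rho=\sum_j\ell_{a_j}*\widetilde m_j.\tag{7}$$
The numbers $q_j=\int\widetilde m_j$ thus sum to $1$, and $q_j\le6\pi\delta_j$ for $j\ge2$.

**Prescribing the rates.** Since $1/\beta>\kappa$, condition (T) gives $c_0>0$ such that $\mathcal P((x,\infty))\ge c_0\exp(-2^{x^{1/\beta}})$ for all $x\ge1$.

Let $\mathbf j$ be a random index with distribution $(q_j)$. Given $x\ge1$, let $j\ge2$ be the least integer with $j^\beta>x$. If $R$ is large, then for all such $x$,
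$$\Pr(\mathbf j^\beta>x)\le12\pi\delta_j\le c_0e^{-2^j}\le\mathcal P((x,\infty)).$$
We can therefore couple $\mathbf j$ with a random variable $a$ of distribution $\mathcal P$ so that $a\ge\mathbf j^\beta$. Given $a$ and $\mathbf j=j$, draw $\theta/R$ from the density $q_j^{-1}\widetilde m_j*Z_{a_j,Ra}$.

Let $\mu$ be the distribution of $(a,\theta)$ on $\Omega=[1,\infty)\times\mathbb R$, and let $\xi=\sigma(a\theta)$. This population is diffuse. By (4) and (7),
$$\frac d{dt}h(Rt)=\int\ell_{Ra}(t-\theta/R)\,d\mu=\rho(t).$$
Both $h(Rt)$ and $h_0(t)$ tend to $b$ as $t\to\infty$, so they are equal. ∎

### S2. Proof of Proposition 3.3

**The return map.** For $u\in[1/40,5/2]$ and small $p$ we have $T(-pu)=u^p-pu>0$. Put
$$X(u)=u^p,\qquad Y(u)=\gamma(u^p-pu)^p.$$
These are the values of $|H|$ at $-pu$ and at its image. The second iterate of $T$ in the coordinate $u$ is
$$f(u)=-\frac{T^2(-pu)}p=u+\frac{Y(u)-X(u)}p.\tag{8}$$
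This expression extends analytically to $p=0$, where it equals
$$f_0(u)=u-\log u-1+\varepsilon.$$
Thus $f\to f_0$ in $C^3$ as $p\to0$, uniformly in $\varepsilon$. For small $p$ we have $f''>0$, and the minimum of $f$ is exactly at $u=1$.

We have $f_0(1)=\varepsilon$, $f_0(\varepsilon)=2\varepsilon-1-\log\varepsilon<2.47$ and $f_0(2.49)<1.1$. Hence $f$ maps $[f(1),2.49]$ into itself.

In the coordinate $y=e^{-u}$, the map $f_0$ becomes the Gompertz map $g(y)=-e^{1-\varepsilon}y\log y$, and
$$2g'g'''-3(g'')^2=e^{2-2\varepsilon}\,\frac{2u-5}{y^2}<0\qquad(u\le2.49).$$
So for small $p$, the map $f$ has negative Schwarzian derivative in this coordinate. Fix such a $p$.

**Facts from kneading theory.** Code the points $u>1$, $u=1$ and $u<1$ by $\mathsf L$, $\mathsf C$ and $\mathsf R$ respectively. Thus $\mathsf R$ marks the decreasing branch, as usual. Compare itineraries at their first difference. Use $\mathsf L<\mathsf C<\mathsf R$ if the common prefix has an even number of $\mathsf R$'s, and the reverse order otherwise. A sequence is *maximal* if none of its shifts exceeds it. Let $K(\varepsilon)$ be the itinerary of $f(1)$.

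We use two standard results, both invariant under smooth changes of coordinate.

**(K1)** In a $C^1$-continuous family of unimodal maps, every maximal sequence strictly between the kneading sequences at two parameters is the kneading sequence at an intermediate parameter [7, Theorem III.1.4].

**(K2)** Consider a $C^3$ unimodal map with negative Schwarzian derivative and a nondegenerate critical point. Suppose that its *core*, the interval between the first two images of the critical point, contains that point and is invariant. If the kneading sequence is periodic, the core contains a cycle whose multiplier has modulus at most $1$. Any such cycle attracts almost every point of the core. See [9, 13] and [7, Sections II.3–II.5].

Here the core is $[f(1),f^2(1)]$. It satisfies the assumption in (K2) whenever $K$ begins with $\mathsf{RLR}$.

For $\varepsilon=1/2$, the first images of $1$ under $f_0$ are $1/2$ and $\log2$. For $\varepsilon=1/30$ they are, to three decimals,
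$$0.033,\quad2.468,\quad0.598,\quad0.146,\quad1.106.$$
Hence for small $p$,
$$K(1/2)=\mathsf{RR}\ldots,\qquad K(1/30)=\mathsf{RLRRL}\ldots.\tag{9}$$

**A supply of maximal sequences.** Order sequences over $\{0,1,2\}$ lexicographically, and substitute
$$\Phi(0)=\mathsf{RR},\qquad\Phi(1)=\mathsf{RLRL},\qquad\Phi(2)=\mathsf{RLRRRRLRL}.$$
These blocks are in increasing order, and each has an even number of $\mathsf R$'s. Therefore $\Phi$ preserves order.

Moreover, $\Phi$ sends a maximal sequence beginning with $2$ to a maximal sequence. Shifts to the start of a block $\Phi(2)$ are handled by order preservation. Any other shift equals $\mathsf{RLR}^\infty$ or begins with $\mathsf L$, with $\mathsf{RR}$, or with $\mathsf{RLR}^n\mathsf L$ for an odd $n$. Such a shift is at most $\mathsf{RLR}^\infty$, which is smaller than every sequence beginning with $\Phi(2)$.

Next, let $\alpha$ be a word beginning with $2$ such that $\alpha^\infty$ is maximal, and let $z\in\{0,1\}$. Then $\alpha^jz^\infty$ and $(\alpha^jz^l)^\infty$ are maximal for all $j,l\ge1$. Indeed, a shift that differs from the sequence itself begins with $vz$, where $v$ is a proper, possibly empty, suffix of $\alpha^j$. Since $v\alpha^\infty\le\alpha^\infty$ and $z<2$, the word $vz$ is smaller than the prefix of $\alpha^j$ of the same length.

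**Choice of $\varepsilon$.** Following the idea of [11, 12], we alternate between two kinds of statistics on longer and longer time scales. We construct words $\alpha_k$ and nested closed intervals $E_k$ with these properties:

- $\alpha_k$ begins with $2$, and $\alpha_k^\infty$ is maximal;
- $\Phi(\alpha_k^\infty)$ lies strictly between the kneading sequences at the endpoints of $E_k$.

By (9) we may start with $\alpha_1=2$ and $E_1=[1/30,1/2]$. Let $d_k$ denote the proportion of $\mathsf L$'s in $\Phi(\alpha_k)$.

Suppose that $\alpha_k$ and $E_k$ are given. The maximal sequences $\Phi(\alpha_k^j0^\infty)$ increase strictly to $\Phi(\alpha_k^\infty)$. By (K1), for large $j$ they equal $K(\varepsilon_j)$ for some $\varepsilon_j\in E_k$. Let $\varepsilon_*$ be a limit point of the $\varepsilon_j$.

The critical point is not periodic at $\varepsilon_*$. If it had period $n$, then at all nearby parameters $|(f^n)'|\le1/3$ on a fixed neighborhood of $1$. All points $f^{in}(1)$, $i\ge1$, would then have the same symbol as $f^n(1)$. Only three kneading sequences could occur near $\varepsilon_*$, whereas the $K(\varepsilon_j)$ are distinct.

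Consequently each symbol of $K$ is locally constant at $\varepsilon_*$, and $K(\varepsilon_*)=\Phi(\alpha_k^\infty)$. By (K2), one cycle attracts almost every point of the core. The critical orbit also converges to a cycle with multiplier of modulus at most $1$, since it has periodic itinerary and is not periodic. By (K2) the two cycles coincide. Hence the frequency of $\mathsf L$ tends to $d_k$ for almost every point of the core. Choose $n_k\ge k$ so that at $\varepsilon_*$,
$$\operatorname{Leb}\Big\{u\in[f(1),f^2(1)]:\Big|\frac{\#\{i<n_k:f^i(u)>1\}}{n_k}-d_k\Big|>\frac1k\Big\}<2^{-k}.\tag{10}$$
For all but finitely many $u$, membership in this set is locally constant in $\varepsilon$ at $\varepsilon_*$. By bounded convergence, (10) holds on an interval around $\varepsilon_*$. Shrink this interval so that the first $k+3$ symbols of $K$ are constant on it, and choose $\varepsilon_j$ inside it.

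Let $E_{k+1}$ have endpoints $\varepsilon_j$ and $\varepsilon_*$. Put $\alpha_{k+1}=\alpha_k^{j+1}z^l$, where $z=0$ for even $k$ and $z=1$ for odd $k$. Take $l$ so large that $|d_{k+1}-z/2|<1/k$. Since
$$\alpha_k^j0^\infty<\alpha_{k+1}^\infty<\alpha_k^\infty,$$
the induction continues.

**Proof of (i).** Take $\varepsilon\in\bigcap_kE_k$ and $J=-p[f(1),f^2(1)]$. The sequence $K(\varepsilon)$ begins with $\mathsf{RLR}$ and contains no $\mathsf C$, so $1$ is not periodic. By (10) and the Borel–Cantelli lemma, for almost every point of the core the frequency of $\mathsf L$ has both $0$ and $1/2$ as limit points. Such a point cannot converge to a cycle. By (K2), every cycle in the core has multiplier of modulus greater than $1$.

Limit points of empirical measures are invariant, so they have no atom at the non-periodic point $1$. Almost every point therefore has one limit measure giving $\mathsf L$ mass $0$ and another giving it mass $1/2$. The first is carried by points with itinerary $\mathsf R^\infty$. In the core, $\mathsf L$ is always followed by $\mathsf R$, so the second is carried by points with itineraries $(\mathsf{RL})^\infty$ and $(\mathsf{LR})^\infty$.

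The points with any one of these three itineraries form an interval, possibly degenerate, which $f^4$ maps increasingly into itself. An invariant measure of an increasing map is carried by fixed points. Each interval contains at most one fixed point of $f^4$, because two with multipliers greater than $1$ would have one with multiplier in $[0,1]$ between them.

The two limit measures are thus carried by a fixed point $u_0$ of $f$ and by a $2$-cycle $u_-<1<u_+$. Neither depends on the starting point. They correspond to cycles of $T$ of periods $2$ and $4$, which proves (i).

**Proof of (ii).** Let $\langle\cdot\rangle$ denote the average over a cycle of $f$. The average of $H^2$ over the corresponding cycle of $T$ is $\frac12\langle X^2+Y^2\rangle$. By (8), $\langle X\rangle=\langle Y\rangle$. Uniformly in $u$ and $\varepsilon$,
$$X=1+p\log u+O(p^2),\qquad Y=\gamma+p^2(\log u-u)+O(p^3).$$
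Therefore, with $\psi(u)=\log^2u+4\log u-4u$,
$$\langle X^2+Y^2\rangle=\langle(X-1)^2+2Y-1+Y^2\rangle=\gamma^2+2\gamma-1+p^2\langle\psi\rangle+O(p^3).$$

Suppose that (ii) fails along a sequence $p\to0$. Pass to a subsequence along which $\varepsilon$, $u_0$ and $u_\pm$ converge, and keep the same names for the limits. Then $\frac12(\psi(u_+)+\psi(u_-))\le\psi(u_0)$.

The limits satisfy $f_0(u_0)=u_0$, $f_0(u_\pm)=u_\mp$ and $u_+\ge1$. These equations give
$$u_0=e^{\varepsilon-1},\qquad u_\pm=u_0e^{\pm d},\qquad2u_0\sinh d=d$$
for some $d\ge1/2$. Hence
$$\tfrac12\big(\psi(u_+)+\psi(u_-)\big)-\psi(u_0)=d^2-4u_0(\cosh d-1)=d^2-2d\tanh(d/2)>0,$$
a contradiction. ∎

### S3. Two lemmas

**Lemma S1.** *Consider a diffuse population. Suppose that the empirical measures of $t$ under $T_A$ accumulate on the uniform measures $\nu,\nu'$ of two cycles, and that $\int h^2d\nu\ne\int h^2d\nu'$. Then $t/A$ is non-statistical.*

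*Proof.* By (1), the social cost equals $N(b(1-b)+h^2)$, so its averages diverge. If the averages of a type $(a,\theta)$ converge, then $z=e^{a\theta}$ is a zero of
$$z\mapsto\int\frac z{z+e^{ax}}\,d(\nu-\nu')(x).$$
The cycles are disjoint, so this rational function has a pole at $-e^{ax}$ for each of their points $x$. It is therefore not identically zero. For each $a$, only finitely many thresholds can thus have convergent averages. In a diffuse population these types form a null set. ∎

The next lemma joins analytic pieces within the class allowed by (3).

**Lemma S2.** *Let $D\ge2$ and $0<\vartheta<1/2$. For $i=0,1$, let $g_i$ be holomorphic and bounded by $D$ in the disc of radius $1/D$ about $i$, and real with positive derivative on the real diameter. Suppose that $\Delta=g_1(1)-g_0(0)\ge1/D$. Then there is a smooth function $g$ on $[0,1]$, equal to $g_i$ near $i$, such that:*

1. *$|g^{(n)}|\le B^nM_n$ for $n\ge1$, where $B$ depends only on $D,\vartheta,\beta$;*
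2. *for a constant $k$ with $|k-\Delta|\le\vartheta\Delta$, the number $g'(x)$ lies between $k$ and $g_i'(x)$ if $|x-i|<\vartheta/D$, and equals $k$ otherwise.*

*Proof.* Since $\sum M_n^{-1/n}<\infty$, for each $d>0$ there is a cutoff $\chi\colon\mathbb R\to[0,1]$, supported in $(-d,d)$ and equal to $1$ near $0$, with $|\chi^{(n)}|\le B_d^nM_n$ [10, Sections 1.3–1.4]. Put $g(0)=g_0(0)$ and
$$g'(x)=\chi(x)g_0'(x)+\chi(1-x)g_1'(x)+k\big(1-\chi(x)-\chi(1-x)\big),$$
where $k$ is chosen so that $\int_0^1g'=\Delta$.

We have $|g_i'|\le2D^2$ within distance $1/(2D)$ of $i$. So a choice of $d<\vartheta/D$ depending only on $D$ and $\vartheta$ gives the second property. The first follows from Cauchy's estimates and the Leibniz rule, because $n!\le M_n$ and $M_jM_{n-j}\le M_n$. ∎

In the next two sections we construct $h_0$ and write $T_A(t)=t-Ah_0(t)$. Theorem 3.1 then supplies the population, with $t$ and $A$ multiplied by $R$.

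### S4. Proof of Theorem 3.4

Fix a small $p$, and take $\varepsilon$, $f$ and $J$ from S2. Put
$$m=pf(1)\in(0,p),\qquad V=[-1,1-p],\qquad W=V\setminus(-m,m).$$

**The model map.** We need three properties of $T$.

(a) We have $x<T(x)\le1-p$ for $x<0$, and $-1\le T(x)<x$ for $x>0$. This is immediate from the formula, since the maximum on the negative half-line is at $-p$. In particular $T(V)\subset V$.

(b) For $|x|\le m$ we have $|H(x)|\ge\gamma|x|^p\ge3|x|$. Hence $T$ changes the sign of $x$, and $|T(x)|\ge2|x|$.

(c) The set $W$ is invariant, and every orbit in it enters $J$. To see this, note that $-T$ is concave on $[m,1-p]$, with $-T(m)\ge2m$ and $-T(1-p)=m$. Likewise $T$ is concave on $[-1,-m]$, with $T(-1)=p^{-p}-1>p$ and $T(-m)\ge2m$. So $T$ maps each component of $W$ into the other. For $x\in[-1,-p]$,
$$T^2(x)-x=-H(x)-H(T(x))\ge1-\gamma>0.$$
Every orbit in $W$ therefore reaches $(-p,-m]\subset J$.

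**The response.** Choose $\eta>0$ so small that
$$M\eta\le1,\qquad\eta H([-M,M])\subset(b-1,b),\qquad\eta H'(\pm M)<1/M.$$
Then choose $0<\delta<\eta^{1/(1-p)}m$ so that $\eta H'(t)>3$ for $0<|t|\le\delta$. For a large $t_1$, set
$$h_0(t)=\begin{cases}\eta H(t),&\delta\le|t|\le M,\\ b-1/t,&t\ge t_1,\\ b-1-1/t,&t\le-t_1.\end{cases}$$
Across the middle gap, the mean slope and both endpoint slopes exceed $3$. Across each outer gap they lie in $(0,1/M)$. Fill the three gaps by Lemma S2, with $\vartheta$ so small that $h_0'>3$ on $[-\delta,\delta]$ and $0<h_0'<1/M$ for $|t|\ge M$. The resulting function satisfies (3).

**Almost every orbit.** Fix $A\in[1,M]$ and put $\Lambda=(A\eta)^{1/(1-p)}$. Then $\Lambda V\subset[-M,M]$ and $\delta<\Lambda m$. By Lemma 3.2, $T_A(t)=\Lambda T(t/\Lambda)$ for $\delta\le|t|\le M$.

A point outside $\Lambda V$ moves toward $\Lambda V$ and cannot jump over it. This follows from (a) if $|t|\le M$, and from $|Ah_0|<M$ otherwise. There is no fixed point with $|t|\ge\delta$, so every orbit enters $\Lambda V$.

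On $[-\delta,\delta]$ we have $T_A'<-2$. Every point there, except the fixed point, eventually leaves this interval and lands in $[T_A(\delta),T_A(-\delta)]\subset\Lambda V$. By (a)–(c), an orbit in $\Lambda V\setminus(-\delta,\delta)$ stays in that set and enters $\Lambda J$.

Thus every orbit that avoids the fixed point enters $\Lambda J$. The map $T_A$ has at most two critical points, so preimages of null sets are null. By Proposition 3.3(i), the empirical measures of almost every $t\in\mathbb R$ accumulate on the rescaled copies of both $\nu_2$ and $\nu_4$. By Proposition 3.3(ii) and Lemma 3.2, these measures give different integrals to $h_0^2$. Theorem 3.1 and Lemma S1 complete the proof, with $A_0=R$. ∎

### S5. Proofs of Theorems 3.6 and 3.7(a)

Let $k_0$ be large. For $k\ge k_0$, apply Proposition 3.3 with $p=2^{-k}$. Denote the resulting objects by $\varepsilon_k$, $H_k$, $J_k$ and $T^{[k]}$. Put
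$$\eta_k=\tfrac12-10p,\qquad\tau_k=-6\cdot2^k,\qquad r_k=4^k\eta_k,\qquad h_k(t)=\eta_kH_k\Big(\frac{t-\tau_k}{r_k}\Big).$$
We will set $h_0=h_k$ on the two intervals
$$I_k^-=\tau_k-pr_k[1/40,\,11],\qquad I_k^+=\tau_k+r_k[1-4p,\,4+2p].$$
All constants below are independent of $k$.

**Each pair serves a range of $A$.** Let $A\in[4^k,4^{k+1}]$. The scale in Lemma 3.2 satisfies
$$1\le\Lambda/r_k\le4^{1/(1-p)}=4+4p\log4+O(p^2).$$
Hence $\tau_k+\Lambda J_k\subset I_k^-$.

For $u\in[1/40,5/2]$ we have $u^p-pu=1+p(\log u-u)+O(p^2)$ and $\log u-u>-3.8$. So $T^{[k]}(J_k)\subset[1-4p,1-p]$. Since $4\log4-4<2$, it follows that $\tau_k+\Lambda T^{[k]}(J_k)\subset I_k^+$.

If $h_0=h_k$ on $I_k^\pm$, then $T_A$ therefore contains an affine copy of $T^{[k]}$ restricted to $J_k\cup T^{[k]}(J_k)$.

**The pieces fit together.** Expanding the endpoints shows that $I_{k+1}^-$ lies to the left of $I_k^-$, at distance $\frac{21}{40}2^k+O(1)$. Across this gap, from left to right, the prescribed values increase by
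$$p\big(5-\tfrac12\log11-\tfrac14\log40\big)+O(p^2)\in(2p,3p).$$
Similarly, $I_{k+1}^+$ lies to the right of $I_k^+$, at distance $9\cdot2^k+O(1)$. Across that gap the values increase by
$$p\big(5-\log2+\tfrac12(1-\varepsilon_k)-\tfrac14(1-\varepsilon_{k+1})\big)+O(p^2)\in(4p,5p).$$
Across the middle gap, between $I_{k_0}^-$ and $I_{k_0}^+$, they pass from negative to positive.

**Regularity.** About each point of $I_k^\pm$, the function $h_k$ extends holomorphically to a disc of radius $2^k/200$, on which $|h_k\mp\frac12|\le D2^{-k}$. On the real diameters of these discs, $h_k'\ge c4^{-k}$ on the left and $h_k'\ge c8^{-k}$ on the right.

Rescale each outer gap to $[0,1]$, subtract $\pm\frac12$ from the values, and multiply them by $2^k$. Lemma S2 then applies with $\vartheta=1/4$ and a constant $D$ independent of $k$. Use it to fill these gaps, and once more to fill the middle gap.

We obtain a smooth increasing bijection $h_0\colon\mathbb R\to(-\frac12,\frac12)$. On $I_k^\pm$ and the adjacent outer gaps,
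$$|h_0^{(n)}|\le B^nM_n2^{-k(n+1)}\qquad(n\ge1),$$
and the lower bounds $c4^{-k}$ and $c8^{-k}$ for $h_0'$ remain valid.

On these sets $w$ is comparable to $4^{-k}$ on the left and to $16^{-k}$ on the right. Hence $h_0'\ge cw$. For $n\ge3$ we also have $2^{-k(n+1)}\le16^{-k}\le Dw$. Thus (3) holds.

Theorem 3.1, Lemma 3.2, Proposition 3.3 and Lemma S1 now prove Theorem 3.6, with $A_0=4^{k_0}R$.

For Theorem 3.7(a), choose $\varepsilon_k$ instead so that $f^2(1)=1$. This is possible by (9) and continuity. As $f(1)<1$, the critical point $-p$ of $T^{[k]}$ then has period $4$. Repeat the construction with $J_k$ replaced by $\{-p,-pf(1)\}$. The estimates used only that $\varepsilon_k\in[1/30,1/2]$ and $J_k\subset-p[1/40,5/2]$. ∎

### S6. Proof of Theorem 3.7(b)

For $n\ge3$ and $y=e^{ca}$ we have $ca=\log y\le(\log n)(1+y/n)$. Hence $(ca)^n\le(\log n)^n\exp(e^{ca})$. The function $\sigma$ is bounded and holomorphic in the strip $|\operatorname{Im}z|\le1$, so $|\sigma^{(n)}|\le Dn!$ on $\mathbb R$. Differentiating (2) gives
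$$|h^{(n)}|\le D^n\,n!\,(\log n)^n\qquad(n\ge3).$$

The functions satisfying such bounds locally form Denjoy's class. It contains the real analytic functions, and it is closed under sums, products, differentiation, composition and reciprocals of nonvanishing functions. It is also *quasi-analytic*: a member defined on an interval, with zero Taylor series at one point, vanishes identically. See [16] and [10, Theorem 1.3.8]. In particular, a nonzero member has isolated zeros.

If $h$ agreed with $\eta H((t-\tau)/r)$ on an interval, it would therefore agree with it on a half-line. This is impossible because $h$ is bounded.

For the remaining claim, translate $t$ so that $h(0)=0$. We have $h'>0$, and $x$ is a critical point of $T_A$ exactly when $A=1/h'(x)$. The critical orbits of the entire family are thus described by the functions
$$v_0(x)=x,\qquad v_{n+1}(x)=v_n(x)-\frac{h(v_n(x))}{h'(x)},$$
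all of which belong to Denjoy's class on $\mathbb R$.

Suppose that uncountably many values of $A$ give a critical point with finite orbit. Then some $v_i-v_j$ with $i<j$ has uncountably many zeros, so $v_i\equiv v_j$.

For $t$ and $x$ near $0$ we have $|1-h'(t)/h'(x)|\le\frac12$. It follows that $|v_{n+1}(x)|\le\frac12|v_n(x)|$ for all $n$ and all small $x$. Hence $v_i$ vanishes near $0$, and so $v_i\equiv0$.

Take the least such $i$, which is positive, and put $v=v_{i-1}$. For small $x\ne0$ we have $0<|v(x)|\le|x|$ and
$$h'(x)=\frac{h(v(x))}{v(x)}.$$
Since $h$ is not linear, quasi-analyticity gives $h(t)=c_1t+c_kt^k+O(t^{k+1})$ with $k\ge2$ and $c_k\ne0$. The last identity becomes
$$kx^{k-1}(1+o(1))=v(x)^{k-1}(1+o(1))\qquad(x\to0).$$
This contradicts $|v(x)|\le|x|$. ∎
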